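\documentclass[final,3p,times]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cyc}{\mathcal{C}}

\begin{document}
\begin{frontmatter}

\title{The exact worst-case drift of the consensus state under a sampled robust predefined-time protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how the agreed value moves after a robust predefined-time protocol has brought the agents together. We consider the protocol that applies one nonlinearity to the sum of the neighbor differences. The nonlinearity is a signum term of amplitude $b$ plus a term with exponent $kp<1$ at the origin. The agents have equal gains and a common sampling period $h$, and the network switches, with a dwell time, among finitely many connected undirected graphs. We show that, with three or more agents, disturbances of vanishing amplitude $L$ can move the agreed value at a speed that does not vanish. As $h,L\to0$ with $L/h^{kp}\to\infty$, the worst-case speed from any initial state, over runs whose sampled errors are eventually nonzero, tends to $b(1-2/\tau)$. Here $\tau$ is the length of the longest circle on which the vertices of one of the graphs can be placed so that no edge and no gap is longer than one. The limit is independent of the edge weights and is NP-hard to compute. If instead $L/h^{kp}\to0$, the speed tends to zero, so $h^{kp}$ is the critical order of the disturbance.
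\end{abstract}
\end{frontmatter}

\section{Introduction}

Consensus protocols let a group of agents agree on a quantity by exchanging information with their neighbors, and they underlie many methods for coordination and distributed estimation~\cite{Olfati}. Discontinuous protocols reach agreement in finite time~\cite{Cortes}, and protocols with superlinear terms do so within a time that is bounded independently of the initial state~\cite{Parsegov,Gomez}. In predefined-time protocols this bound is a design parameter~\cite{Source,Aldana}.

Aldana-L\'opez et al.~\cite{Source} proposed two predefined-time protocols in which a signum term counteracts bounded disturbances. One evaluates a nonlinearity on every edge. The other, which we call node-wise, needs only one evaluation per agent. Their control objective asks the agents to remain at a constant value after the settling time, but their Lyapunov functions measure only disagreement. This raises a question: \emph{once the agents agree, how fast can small disturbances move the agreed value?} A disturbance common to all agents is invisible to any protocol based on differences, so disturbances of amplitude $L$ can always cause a drift of order $L$. For the edge-wise protocol with equal gains nothing worse happens, because the inputs sum to zero. The node-wise protocol has no such conservation law.

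Two lines of work bear on the question. The first is in continuous time. Wei et al.~\cite{Wei} observed that node-wise signum protocols have Filippov solutions that slide along the consensus line. On three nodes, any velocity up to one third of the signum amplitude is possible. Since the solutions are not unique, this does not determine what an implementation does. Drift caused by imperfect actuators and sensors is studied in~\cite{Xu}.

The second line is in discrete time, where signum feedback chatters in a small neighborhood of its target~\cite{Galias,Doost}. With unit weights and no disturbance, the sampled pure signum protocol is a form of the parallel chip-firing game~\cite{Bitar}. For the relevant numbers of chips, Ji, Li and Wang~\cite{Ji} conjectured that every game ends with period two, and Wang and Lannan~\cite{WangLannan} recently proved it. Period two means no drift.

We show that this absence of drift is fragile, and we measure the fragility exactly. We assume equal gains, synchronous sampling with period $h$, and switching with a dwell time among finitely many connected undirected graphs. Let $b$ be the signum amplitude and $kp<1$ the exponent of the remaining term at the origin. For small $h$ and $L\le b/2$, the results are as follows.
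\begin{itemize}
\item If the sampled errors are eventually nonzero, the drift speed is at most $b(1-2/\tau)+O(L+h^{kp})$, where $\tau$ is the largest \emph{circular span} of the graphs (Theorem~\ref{th:upper}). For each disturbance and switching signal, almost every initial state gives nonzero errors.
\item If $L$ exceeds a constant times $h^{kp}$, then from every initial state a disturbance whose components sum to zero produces the speed $b(1-2/\tau)+O(h^{kp})$ on a graph of span $\tau$ (Theorem~\ref{th:lower}).
\item If $h\to0$ and $L/h^{kp}\to0$, the drift speed tends to zero (Theorem~\ref{th:small}).
\end{itemize}
With at least three agents the limiting speed is at least $b/3$. It equals the largest Filippov sliding speed only on paths and rings. To our knowledge, this speed has not been determined before.

Section~\ref{sec:prelim} defines the circular span and recalls the protocol. Section~\ref{sec:main} states the problem and proves the three theorems. Section~\ref{sec:disc} compares them with earlier results and evaluates the speed on particular networks. Section~\ref{sec:concl} concludes, and the appendix contains two auxiliary lemmas.

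\section{Preliminaries}\label{sec:prelim}

\subsection{Graph theory}

Every graph $\X$ is simple, undirected and connected. It has vertices $1,\dots,n$, with $n\ge2$, and positive edge weights $a_{ij}=a_{ji}$. Its diameter $D$ is measured in numbers of edges. Its Laplacian $Q$ is given by $(Qx)_i=\sum_{j\sim i}a_{ij}(x_i-x_j)$ and has smallest positive eigenvalue $\lambda_2$. We write $H=\one^\perp$, $\Pi$ for the orthogonal projection onto $H$, and $Q^\dagger$ for the pseudoinverse, so that $QQ^\dagger=\Pi$. For $x\in\mathbb R^n$, let $\bar x=\one^Tx/n$, $S(x)=\max_ix_i-\min_ix_i$ and $\|x\|=\max_i|x_i|$.

\begin{definition}\label{def:span}
A \emph{circular layout} of $\X$ of length $T>0$ consists of real numbers $\theta_1,\dots,\theta_n$ such that
\begin{enumerate}
\item[(i)] for every edge $ij$, the points $\theta_i,\theta_j$ are at distance at most $1$ on the circle $\mathbb R/T\mathbb Z$;
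\item[(ii)] every interval $[t,t+1)$ meets $\bigcup_i(\theta_i+T\mathbb Z)$, that is, the points leave no gap longer than $1$ on the circle.
\end{enumerate}
The \emph{circular span} $\tau(\X)$ is the supremum of the lengths of the circular layouts of $\X$.
\end{definition}

A \emph{labeling} $c$ assigns integers $c_{ij}=-c_{ji}$ to the ordered pairs of adjacent vertices. Let $c(\cyc)$ be the sum of the labels along an oriented cycle $\cyc$ with $|\cyc|$ edges. The labeling is \emph{trivial} if all these sums vanish, or equivalently if $c_{ij}=\xi_i-\xi_j$ for some integers $\xi_i$. Otherwise we put
\[
T(c)=\min\{\,|\cyc|/c(\cyc):\ c(\cyc)>0\,\}.
\]
Similar cycle ratios describe the circular chromatic number~\cite{Goddyn} and the concurrency of scheduling by edge reversal~\cite{Barbosa}. The next lemma uses the standard potential argument for such formulas.

\begin{lemma}\label{lem:span}
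The circular span is the largest of $D+1$ and the numbers $T(c)$, with $c$ nontrivial. It is rational, it is attained by a layout, and
\[
D+1\le\tau(\X)\le\min\{n,\,2D+1\}.
\]
\end{lemma}
\begin{proof}
The distances from a vertex of eccentricity $D$ form a layout of length $D+1$. Let $c$ be nontrivial and $T=T(c)$. The costs $1-Tc_{ij}$ have a nonnegative sum on every closed walk. Shortest-path potentials therefore give real numbers $\theta_i$ with $\theta_i-\theta_j+Tc_{ij}\le1$ for all ordered adjacent pairs. Hence
\begin{equation}\label{eq:layout}
|\theta_i-\theta_j+Tc_{ij}|\le1\quad\text{for every edge }ij,
\end{equation}
which is (i). On a minimizing cycle all the constraints are equalities, so $\theta$ decreases by exactly $1$ modulo $T$ at each step. Thus $\bigcup_i(\theta_i+T\mathbb Z)$ contains a translate of $\mathbb Z$, which gives (ii).

Conversely, every layout of length $T$ satisfies~\eqref{eq:layout} for some labeling $c$. If $c$ is nontrivial, summing along cycles gives $T\le T(c)$. If $c$ is trivial, we can add multiples of $T$ to the $\theta_i$ to make $c=0$. The $\theta_i$ then lie in an interval of length $D$, and (ii) gives $T\le D+1$.

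The values $T(c)\ge2$ are fractions with numerator at most $n$, so there are finitely many and the supremum is attained. Finally, (ii) gives $T\le n$. It also gives $T\le2D+1$, because all the points are within circular distance $D$ of $\theta_1$.
\end{proof}

\subsection{On the node-wise protocol and sliding consensus}

With equal gains, the node-wise protocol of~\cite{Source} is $u_i=\phi(e_i)$, where $e=-Qx$ and
\begin{equation}\label{eq:phi}
\phi(z)=b\sign z+\psi(z),\qquad b=\kappa\zeta,\qquad \psi(z)=\kappa(\alpha|z|^p+\beta|z|^q)^k\sign z .
\end{equation}
All the parameters are positive, $kp<1<kq$, and $\sign0=0$. Scalar functions act on vectors componentwise. On bounded sets, $|\psi(z)|$ is at most a constant times $|z|^{kp}$. Logarithmic differentiation gives
\begin{equation}\label{eq:slope}
\psi'(z)\ge kp\,\frac{\psi(z)}z\ge kp\,\kappa\max\{\alpha^k|z|^{kp-1},\ \beta^k|z|^{kq-1}\},\qquad z\ne0 .
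\end{equation}

Let $\Sigma=\{-1,1\}^n\setminus\{\one,-\one\}$. These are exactly the sign vectors of the elements of $H$ without zero entries, since for $s\in\Sigma$
\begin{equation}\label{eq:tie}
s_i\,(n\Pi s)_i=n-s_i\one^Ts\ge2 .
\end{equation}

\begin{remark}\label{rem:filippov}
The example of~\cite{Wei} extends directly to $n$ agents. At consensus, the Filippov set of $\phi(-Qx)$ is the convex hull of $b\Sigma$. Each $s\in\Sigma$ has $|\bar s|\le1-2/n$, and the vectors with a single negative entry average to $(1-2/n)\one$. So $x(t)=vt\one$ is an undisturbed Filippov solution if and only if $|v|\le b(1-2/n)$, whatever the graph.
\end{remark}

\section{Main results}\label{sec:main}

\subsection{Problem statement}

The agents obey
\begin{equation}\label{eq:agents}
\dot x_i(t)=u_i(t)+d_i(t),\qquad |d_i(t)|\le L\le b/2,
\end{equation}
with measurable disturbances. A signal $\sigma$ selects the current graph from a finite family $\mathcal F$. Its switching instants, if any, are at least $T_d>0$ apart. The network is \emph{static} if $\sigma$ is constant. The agents sample at the times $mh$ and hold their inputs between samples. Write $x[m]=x(mh)$, and let $d[m]$ be the mean of $d$ over $[mh,(m+1)h)$. Then
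\begin{equation}\label{eq:sampled}
x[m+1]=x[m]+h\,(u[m]+d[m]),\qquad u[m]=\phi(e[m]),\qquad e[m]=-Q_{\sigma(mh)}\,x[m].
\end{equation}

Fix any $S_0>0$. A \emph{run} is a solution whose initial state $x_0$ satisfies $S(x_0)\le S_0$. Below, $h_0,\gamma,R,C,C_0,C_1,\dots$ denote positive constants that depend only on $\mathcal F$, $T_d$, $S_0$ and the parameters in~\eqref{eq:phi}. The values of $C$ and $\gamma$ may change from line to line. By Lemma~\ref{lem:practical} in the appendix, there are $h_0\le1$ and $R$ such that, for $h\le h_0$, every run satisfies
\begin{equation}\label{eq:practical}
S(x[m])\le Rh\quad\text{for all large }m .
\end{equation}
Thus $\bar x$ represents the agreed value up to $O(h)$.

\begin{definition}
The \emph{drift speed} of a run is $\limsup_{t\to\infty}|\bar x(t)|/t$. A run is \emph{regular} if $e_i[m]\ne0$ for all $i$ and all large $m$. The \emph{worst-case drift} $V(x_0,h,L)$ is the supremum, over $\sigma$ and $d$, of the drift speeds of the regular runs from $x_0$, with $\sup\emptyset=0$.
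\end{definition}

\begin{remark}
Regularity only excludes runs that hit the discontinuity exactly at infinitely many samples. For given $h$, $\sigma$ and $d$, almost every initial state gives a regular run (Lemma~\ref{lem:regular}).
\end{remark}

The problem is to determine $V$ for small $h$ and $L$. We use the variables
\[
w[m]=\frac{e[m]}{bh}\in H,\qquad s[m]=\sign w[m],\qquad g[m]=\frac{\psi(e[m])+d[m]}b .
\]
They satisfy
\begin{equation}\label{eq:w}
x[m+1]=x[m]+bh\,(s[m]+g[m]),\qquad w[m+1]=w[m]-Q\,(s[m]+g[m]),
\end{equation}
where the second equation holds as long as the graph does not change.

\subsection{Drift of the consensus state}

Throughout, $\tau^*=\max_{\X\in\mathcal F}\tau(\X)$.

\subsubsection{An upper bound on the drift}

The main step is a statement about sequences of signs. We evaluate the error of each agent at the last step where that agent reached a new maximum. The sum of these errors splits into edge terms of one sign, which must all vanish. The resulting equalities define a labeling of the graph, and the labeling limits the speed. Edge-by-edge summation of firing counts was used in~\cite{Jiang} to exclude certain periodic firing patterns.

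\begin{lemma}\label{lem:record}
Let $\X$ have least edge weight $a$ and circular span $\tau$. Let $s[0],\dots,s[N-1]\in\Sigma$ and $y[m]=\sum_{l<m}s[l]$. Suppose that some $z\in H$ satisfies
\begin{equation}\label{eq:hyp}
(z-Qy[m])_i>-a/n\quad\text{whenever } s_i[m]=1 .
\end{equation}
Then $\min_iy_i[N]\le(1-2/\tau)N+3n+1$.
\end{lemma}
\begin{proof}
Note that $y_i[m]\equiv m\pmod2$. Let $M_i(m)=\max_{0\le l\le m}y_i[l]$. Call $m$ a \emph{record step} of $i$ if $M_i(m+1)>M_i(m)$. At such a step $s_i[m]=1$ and $y_i[m]=M_i(m)$.

If some agent has no record step, then $y_i[N]\le0$ for that agent, and we are done because $\tau\ge2$. Otherwise, let $m_0\le N$ be the least integer such that every agent has a record step smaller than $m_0$. Some agent $i_0$ has $M_{i_0}(m_0)=1$.

\emph{Step 1: an equality on every edge.} Fix $m\in[m_0,N]$, and let $r_i$ be the last record step of $i$ smaller than $m$. Then $M_i(m)=y_i[r_i]+1$, and $y_i[l]\le y_i[r_i]$ for $l\le r_i$. For an edge $ij$ with $r_i\le r_j$, put
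\[
\Gamma_{ij}=\bigl(y_i[r_i]-y_i[r_j]\bigr)+\bigl(y_j[r_j]-y_j[r_i]\bigr).
\]
The first bracket is at least $-1$ and the second is at least $0$. Both have the parity of $r_j-r_i$, so $\Gamma_{ij}$ is a nonnegative even integer. Summing~\eqref{eq:hyp} at the times $r_i$ and using $\one^Tz=0$, we get
\[
\sum_{\text{edges }ij}a_{ij}\Gamma_{ij}=\sum_i(Qy[r_i])_i<a .
\]
Hence every $\Gamma_{ij}$ is zero. We can therefore define a labeling by
\[
2c_{ij}=y_i[r_i]-y_j[r_i]=y_i[r_j]-y_j[r_j].
\]
The first bracket of $\Gamma_{ij}$ equals $M_i(m)-M_j(m)-2c_{ij}$, and it is now $0$ or $-1$. So, for either orientation of the edge,
\begin{equation}\label{eq:close}
|M_i(m)-M_j(m)-2c_{ij}|\le1 .
\end{equation}

\emph{Step 2: the labeling does not depend on $m$.} Unless $m$ is a record step of both $i$ and $j$, one of $r_i,r_j$ is unchanged when $m$ becomes $m+1$, and so is $c_{ij}$. If $m$ is a record step of both, then $M_i-M_j$ equals the even number $y_i[m]-y_j[m]$ at both times. By~\eqref{eq:close}, so does $2c_{ij}$. In particular,
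\begin{equation}\label{eq:meet}
y_i[m]-y_j[m]=2c_{ij}\quad\text{if } j\sim i \text{ and } m\ge m_0\text{ is a record step of } i .
\end{equation}

\emph{Step 3: delays propagate along edges.} Let $P_i(m)=m-M_i(m)$. This delay increases by one at every step that is not a record step of $i$. At a record step, $P_i(m+1)=P_i(m)=m-y_i[m]$, which is even. We claim that
\begin{equation}\label{eq:prop}
P_i(m+1)\ge P_j(m)+2c_{ji}\qquad(j\sim i,\ m_0\le m<N).
\end{equation}
If $m$ is not a record step of $i$, this follows from~\eqref{eq:close}. If it is, then~\eqref{eq:meet} gives $P_i(m+1)=m-y_j[m]+2c_{ji}$, and $m-y_j[m]\ge P_j(m)$.

\emph{Step 4: growth of the delay.} We show that
\begin{equation}\label{eq:growth}
P_{i_0}(N)-P_{i_0}(m_0)\ge\frac2\tau(N-m_0)-3n .
\end{equation}
We may assume $N-m_0\ge3n$, since $P_{i_0}$ is nondecreasing.

Suppose that $c$ is nontrivial. By Lemma~\ref{lem:span}, some cycle has $c(\cyc)\ge|\cyc|/\tau$. Walk from $i_0$ to $\cyc$ by a shortest path, go around $\cyc$ exactly $J$ times, and return by the same path. Take the largest $J$ for which this walk has at most $N-m_0$ edges. Then $J|\cyc|\ge N-m_0-3n$. Apply~\eqref{eq:prop} along the walk. The labels on the path cancel, so $P_{i_0}$ grows by at least $2Jc(\cyc)$, which gives~\eqref{eq:growth}.

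Suppose that $c_{ij}=\xi_i-\xi_j$ is trivial. Subtract $2\xi_i$ from $y_i$ and $M_i$, and add it to $P_i$. This preserves parities, record steps and the left side of~\eqref{eq:growth}, so we may assume $c=0$. Let $K$ be odd and $m_0\le m\le N-D-1$. We claim that
\begin{equation}\label{eq:round}
\min_iP_i(m)\ge K\quad\Longrightarrow\quad\min_iP_i(m+D+1)\ge K+2 .
\end{equation}
An agent with odd delay does not make a record step, so $P_i(m+1)\ge K+1$ for all $i$. Choose $j$ with $s_j[m]=-1$. The number $m-y_j[m]$ is even and at least $K$, so
\[
m+1-y_j[m+1]\ge K+3 .
\]
Let $i$ be $j$ or a neighbor of $j$. If $m+1$ is not a record step of $i$, then $P_i(m+2)\ge K+2$. If it is, then~\eqref{eq:meet} gives $P_i(m+2)=m+1-y_j[m+1]\ge K+3$. Every vertex is within distance $D-1$ of such an $i$, so~\eqref{eq:prop} proves~\eqref{eq:round}.

By~\eqref{eq:close}, we can start~\eqref{eq:round} at $m_0$ with an odd $K\ge P_{i_0}(m_0)-D-1$. Iterating gives
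\[
P_{i_0}(N)-P_{i_0}(m_0)\ge2\Bigl\lfloor\frac{N-m_0}{D+1}\Bigr\rfloor-D-1 .
\]
Since $D+1\le\tau$ and $D+3\le3n$, this again gives~\eqref{eq:growth}.

Finally, in the original variables, \eqref{eq:growth} yields $y_{i_0}[N]\le M_{i_0}(N)\le1+(1-2/\tau)(N-m_0)+3n$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $h\le h_0$ and $L\le b/2$. The drift speed of every regular run is at most
\[
b\Bigl(1-\frac2{\tau^*}\Bigr)+C\,(L+h^{kp}).
\]
\end{theorem}
\begin{proof}
Put $\rho=L+h^{kp}$. After discarding finitely many samples, \eqref{eq:practical} holds, $s[m]\in\Sigma$ and $\|g[m]\|\le C_1\rho$. Choose $\gamma$ so small that, for every graph in $\mathcal F$, the bound $\|v\|\le C_1\gamma$ implies $\|Qv\|<a/n$. If $\rho>\gamma$, the trivial bound $b(1+C_1\rho)$ on the speed suffices. Otherwise let $N_0=\lfloor\gamma/\rho\rfloor\ge\gamma/(2\rho)$.

Consider a window of $N\le N_0$ consecutive samples that starts at $m_1$ and uses a single graph. Let $y[m]=\sum_{l<m}s[m_1+l]$. By~\eqref{eq:w},
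\[
\bigl\|w[m_1+m]-(w[m_1]-Qy[m])\bigr\|<a/n,\qquad 0\le m<N .
\]
So~\eqref{eq:hyp} holds with $z=w[m_1]$. By Lemma~\ref{lem:record} and~\eqref{eq:w}, some agent rises by at most $bh\,[(1-2/\tau^*)N+3n+1+C_1\gamma]$ during the window. With~\eqref{eq:practical}, this gives
\[
\bar x[m_1+N]-\bar x[m_1]\le bh\,(1-2/\tau^*)N+Ch .
\]
Any $m$ consecutive samples can be divided into at most $m/N_0+mh/T_d+2$ such windows. Between samples $\bar x$ moves by $O(h)$. Therefore
\[
\limsup_{t\to\infty}\frac{\bar x(t)}t\le b\Bigl(1-\frac2{\tau^*}\Bigr)+C\Bigl(\frac1{N_0}+\frac h{T_d}\Bigr),
\]
and the last term is $O(\rho)$. The same bound applies to $-x$, which is a regular run for the disturbance $-d$.
\end{proof}

\subsubsection{Disturbances that attain the bound}

A circular layout can be read as a schedule. A pointer advances one unit along the circle at each sample. The agents it passes step down and all the others step up. We show that a small disturbance can sustain this motion and can reach it from any initial state.

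\begin{theorem}\label{th:lower}
There is $C_0$ with the following property. Let $h\le h_0$ and $C_0h^{kp}\le L\le b/2$, and let the network be static with graph $\X\in\mathcal F$. For every $x_0$ with $S(x_0)\le S_0$, there is a piecewise constant, eventually periodic disturbance with $\|d(t)\|\le L$ and $\one^Td(t)=0$ such that the run is regular and
\[
\Bigl|\lim_{t\to\infty}\frac{\bar x(t)}t-b\Bigl(1-\frac2{\tau(\X)}\Bigr)\Bigr|\le Ch^{kp}.
\]
\end{theorem}
\begin{proof}
Apply $d=0$ until $S(x[m])\le Rh$. At that time $\|w[m]\|\le C$.

\emph{Step 1: steering.} Let $0<\delta\le1$. Suppose that we continue $w$ by any sequence in $H$ with
\begin{equation}\label{eq:pseudo}
\|w[m+1]-w[m]+Q\sign w[m]\|\le\delta .
\end{equation}
By~\eqref{eq:w}, this sequence is produced by the disturbance
\begin{equation}\label{eq:dist}
d[m]=-\Pi\psi(bhw[m])-bQ^\dagger\bigl(w[m+1]-w[m]+Q\sign w[m]\bigr)\in H,
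\end{equation}
held constant between samples. The sequence constructed below is bounded by a constant that does not depend on $\delta$. Hence $\|d[m]\|\le C(h^{kp}+\delta)$. This is at most $L$ if $\delta=\gamma L$, with $\gamma$ small and $C_0$ large.

Put $\varepsilon=\delta/(4n+1)$. Call a sequence of pairs $(z[m],s[m])\in H\times\Sigma$ a \emph{chain} if
\[
s_i[m]z_i[m]\ge-\varepsilon\ \text{ for all } i,\qquad \|z[m+1]-z[m]+Qs[m]\|\le\varepsilon .
\]
Given a chain, let $w[m]=z[m]+\varepsilon n\Pi s[m]$. By~\eqref{eq:tie}, $\sign w[m]=s[m]$. Since $\|n\Pi s[m]\|\le2n$, this sequence satisfies~\eqref{eq:pseudo}. The correction can be omitted at the first term if that term already has the right signs.

Call $(z,s)\in H\times\Sigma$ \emph{reversible} if
\[
0\le s_iz_i\le s_i(Qs)_i+\varepsilon\quad\text{for all } i .
\]
In that case, for $\lambda,\lambda'\in[0,1]$ with $|\lambda-\lambda'|\,\|z\|\le\varepsilon$, the three pairs
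\[
(\lambda z,s),\qquad(\lambda z-Qs,-s),\qquad(\lambda'z,s)
\]
form a chain. When $\lambda'=0$, the last sign vector can be replaced by any element of $\Sigma$. By lowering $\lambda$ slowly to $0$ and raising it again, we can join any reversible pair to any other by a finite chain. It remains to reach one reversible pair and to start the drifting motion from another.

\emph{Step 2: reaching a reversible pair.} Use one step of~\eqref{eq:pseudo} to reach a $w$ with $w_i\ne(Qy)_i$ for all $i$ and all $y\in\mathbb Z^n$. This is possible because only a null subset of $H$ is excluded. Then follow the exact recursion
\[
w[m+1]=w[m]-Qs[m],\qquad s[m]=\sign w[m]\in\Sigma .
\]
Each step changes $w^TQ^\dagger w$ by $-2\|w\|_1+s^TQs$, so $w$ stays bounded by a constant. Consider $E[m]=w[m]^TQ^\dagger w[m+1]$, a two-step energy of the kind used for threshold networks~\cite{Goles}. It satisfies
\[
E[m]-E[m+1]=w[m+1]^T(s[m]+s[m+1])=2\sum_i\max\{0,\ s_i[m]w_i[m+1]\}.
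\]
Since $E$ is bounded, there is an $m$ with $s_i[m]w_i[m+1]\le\varepsilon$ for all $i$. The pair $(w[m],s[m])$ is then reversible.

\emph{Step 3: the drifting motion.} Take a layout of length $T=\tau(\X)\ge2$ and a labeling that satisfies~\eqref{eq:layout}. For $m\in\mathbb Z$, define
\[
F_i(m)=\Bigl\lceil\frac{m-\theta_i}T\Bigr\rceil,\qquad f_i[m]=F_i(m+1)-F_i(m),\qquad s[m]=\one-2f[m].
\]
The number $f_i[m]$ counts the points of $\theta_i+T\mathbb Z$ in $[m,m+1)$. Since $T\ge2$, we have $f_i[m-1]+f_i[m]\le1$. By (ii), both $f[m-1]$ and $f[m]$ are nonzero, and so $s[m]\in\Sigma$. Put
\[
\Delta_{ij}[m]=F_i(m)-F_j(m)-c_{ij},\qquad z_i[m]=2\sum_{j\sim i}a_{ij}\Delta_{ij}[m].
\]
As $\Delta_{ij}=-\Delta_{ji}$, we have $z[m]\in H$. Also $z[m+1]-z[m]=2Qf[m]=-Qs[m]$.

By~\eqref{eq:layout}, $F_i(m-1)\le F_j(m)+c_{ij}\le F_i(m+1)$, that is,
\[
-f_i[m]\le\Delta_{ij}[m]\le f_i[m-1].
\]
If $s_i[m]=1$ then $f_i[m]=0$, and if $s_i[m]=-1$ then $f_i[m-1]=0$. In both cases $0\le s_i[m]\Delta_{ij}[m]\le1$. If $s_i[m]=s_j[m]$, antisymmetry forces $\Delta_{ij}[m]=0$. At every time, therefore,
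\[
0\le s_iz_i\le2\sum_{j\sim i,\ s_j\ne s_i}a_{ij}=s_i(Qs)_i .
\]
So $(z[m],s[m])$ is a chain of reversible pairs. It is periodic because $T$ is rational, and each $s_i$ has mean $1-2/T$ over a period.

Join the pair found in Step 2 to $(z[0],s[0])$, and then follow this chain forever. The run is regular, and~\eqref{eq:dist} is eventually periodic. Since $\one^Td=0$, equation~\eqref{eq:w} gives $\bar x[m+1]-\bar x[m]=h\,(b\bar s[m]+O(h^{kp}))$. Averaging over a period proves the claim.
\end{proof}

\begin{example}
On the path $1\sim2\sim3$ with unit weights, the layout $\theta=(0,1,2)$ of length $3$ gives
\[
\begin{array}{c|ccc}
m\bmod3&0&1&2\\\hline
z[m]&(0,0,0)&(2,-2,0)&(0,2,-2)\\
s[m]&(-1,1,1)&(1,-1,1)&(1,1,-1)
\end{array}
\]
Each agent steps up twice and down once, so the speed is $b/3+O(h^{kp})$. The disturbance only compensates for $\Pi\psi$ and decides the signs at the zero entries of $z$. The motion itself is supplied by the controllers.
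\end{example}

\subsubsection{The critical size of the disturbance}

Near the origin the slope of $\psi$ is large, and this suppresses the drift caused by weaker disturbances. The Lyapunov function below adapts the period-two arguments of~\cite{Goles,Marcus}.

\begin{theorem}\label{th:small}
Let $h\le h_0$ and $L\le b/2$. The drift speed of every run, regular or not, is at most
\[
C\bigl(Lh^{-kp}+h^{(1-kp)/2}\bigr).
\]
On a static network it is at most $CLh^{-kp}$.
\end{theorem}
\begin{proof}
Consider $N$ consecutive samples, numbered $0,\dots,N-1$, that use one Laplacian $Q$ and are late enough for~\eqref{eq:practical} to hold. In this proof set $e[N]=-Qx[N]$, and let $\omega[m]=e[m]+e[m+1]$. All these errors lie in an interval $[-C_2h,C_2h]$. By~\eqref{eq:slope}, the even function $\Theta(z)=\int_0^z\phi$ satisfies there
\begin{equation}\label{eq:convex}
\Theta(z')\ge\Theta(z)+\phi(z)(z'-z)+\frac\mu2(z'-z)^2,\qquad\mu=\gamma h^{kp-1}.
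\end{equation}
Let
\[
U[m]=x[m]^TQx[m]-h\sum_i\Theta(e_i[m]),
\]
so that $|U[m]|\le Ch^2$. In one step the quadratic term changes by $-h(u[m]+d[m])^T\omega[m]$. Apply~\eqref{eq:convex} with $z=-e_i[m]$ and $z'=e_i[m+1]$. The terms containing $u[m]$ cancel, and
\[
U[m+1]-U[m]\le-h\,d[m]^T\omega[m]-\frac{h\mu}2\|\omega[m]\|_2^2\le-\frac{h\mu}4\|\omega[m]\|_2^2+\frac{hnL^2}\mu .
\]
Summation and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:omega}
\sum_{m<N}\|\omega[m]\|_2\le C\Bigl(\sqrt{Nh/\mu}+NL/\mu\Bigr).
\end{equation}

For $m\le N-2$, let $v[m]=u[m]+u[m+1]$. Then
\[
hQ\,(v[m]+d[m]+d[m+1])=\omega[m]-\omega[m+1].
\]
The vector $\omega[m]\in H$ has a nonnegative entry and a nonpositive entry. So does $v[m]$, because $\phi$ is odd and increasing. Hence
\[
\|v[m]\|\le S(v[m])\le C\bigl(L+h^{-1}\|\omega[m]\|_2+h^{-1}\|\omega[m+1]\|_2\bigr).
\]
Group the steps in pairs, leaving at most one, and use~\eqref{eq:omega}. With $t=Nh$ we obtain
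\[
|\bar x[N]-\bar x[0]|\le C\bigl(h+tLh^{-kp}+\sqrt t\,h^{(1-kp)/2}\bigr).
\]
On a static network, divide by $t$ and let $t\to\infty$. Under switching, the samples in an interval of length $t$ split into at most $t/T_d+2$ such groups. Their durations $t_j$ satisfy $\sum_j\sqrt{t_j}\le\sqrt{t(t/T_d+2)}$. Summing over the groups and using $h\le h^{(1-kp)/2}$ proves the general bound.
\end{proof}

Taking in Theorem~\ref{th:lower} a graph of span $\tau^*$ and combining the three theorems answers the question.

\begin{corollary}\label{cor:main}
Let $h\le h_0$, $S(x_0)\le S_0$ and $C_0h^{kp}\le L\le b/2$. Then
\[
-Ch^{kp}\le V(x_0,h,L)-\kappa\zeta\Bigl(1-\frac2{\tau^*}\Bigr)\le CL .
\]
Moreover, as $h,L\to0$ and uniformly for $S(x_0)\le S_0$,
\[
V(x_0,h,L)\longrightarrow
\begin{cases}
\kappa\zeta\,(1-2/\tau^*)&\text{if } L/h^{kp}\to\infty,\\
0&\text{if } L/h^{kp}\to0 .
\end{cases}
\]
\end{corollary}

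\section{Comparison and Discussion}\label{sec:disc}

Table~\ref{tab:compare} places the results next to the closest earlier ones. They do not contradict the guarantees of~\cite{Source} on disagreement, since the agents stay within $O(h)$ of each other while they drift.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{5.6cm}|p{4.8cm}|}
\hline
Reference&Setting&Motion of the agreed value\\\hline
\cite{Source}&Protocol~\eqref{eq:phi}, continuous time, bounded disturbances&Treated as constant\\\hline
\cite{Wei}, Remark~\ref{rem:filippov}&Continuous time, no disturbance&Any speed up to $b(1-2/n)$ is a Filippov solution\\\hline
\cite{WangLannan}&Chip-firing: pure signum, unit weights, static graph, no disturbance&Period two, hence no drift\\\hline
Corollary~\ref{cor:main}&Protocol~\eqref{eq:phi}, sampled, weighted switching graphs, $h^{kp}\ll L\ll1$, regular runs&Worst-case speed tends to $b(1-2/\tau^*)$\\\hline
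\end{tabular}
\caption{Results on the agreed value under node-wise signum protocols.}\label{tab:compare}
\end{table}

To see the connection with~\cite{Ji,WangLannan}, take unit weights and $g=0$ in~\eqref{eq:w}, and suppose that no $w_i/2$ is an integer. The numbers $\lfloor w_i/2\rfloor+\deg i$ then follow the parallel chip-firing rule. Since $\one^Tw=0$, their sum lies strictly between $2|\mathcal E|-n$ and $2|\mathcal E|$, where $\mathcal E$ is the edge set. This is the range in which games with nonnegative chip counts have period two. The motions in Theorem~\ref{th:lower} pass arbitrarily close to the excluded integer values, where a small disturbance decides which agents fire.

\subsection{Comparison of topologies}

Table~\ref{tab:graphs} lists the limiting speed for some networks. The first three rows follow from Lemma~\ref{lem:span}, since a tree has no nontrivial labeling, a complete graph can be placed on three equally spaced points, and a ring on $n$ equally spaced points.

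\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Graph, with any positive weights&$\tau$&Limiting speed divided by $b$\\\hline
Tree of diameter $D$&$D+1$&$(D-1)/(D+1)$\\
Complete graph, $n\ge3$&$3$&$1/3$\\
Ring&$n$&$1-2/n$\\
Ring with $\ell$ neighbors on each side, $n\ge3\ell$&$n/\ell$&$1-2\ell/n$\\\hline
\end{tabular}
\caption{Worst-case drift as $h,L\to0$ with $L/h^{kp}\to\infty$.}\label{tab:graphs}
\end{table}

A graph with $n\ge3$ is complete or has $D\ge2$, so its limiting speed is at least $b/3$. A layout of length $n$ consists of $n$ equally spaced points, and only consecutive points can be adjacent. Hence the Filippov speed $b(1-2/n)$ is reached exactly on paths and rings.

\begin{example}
The last row shows that $\tau$ need not be an integer. The layout $\theta_i=i/\ell$ has length $n/\ell$. Conversely, take a layout of length $T>3$ and a labeling as in~\eqref{eq:layout}. The labels sum to zero on every triangle, so the label of a chord is the sum of the labels of the ring edges that it spans. Let $c_0$ be the sum of the labels around the ring. If $c_0\ne0$, summing~\eqref{eq:layout} over the $n$ edges from $i$ to $i+\ell$ gives $T\ell|c_0|\le n$. If $c_0=0$, the labeling is trivial, and $T\le D+1\le\lceil n/(2\ell)\rceil+1\le n/\ell$.
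\end{example}

The diameter determines $\tau$ within a factor of two, but the exact value is hard to compute.

\begin{corollary}
Given a connected graph, it is NP-complete to decide whether its limiting speed $b(1-2/\tau)$ is at least $b/2$, even for graphs of diameter two.
\end{corollary}
\begin{proof}
The condition is $\tau\ge4$. A layout of length at least $4$ can be scaled down to length $4$. Then $i\mapsto\lfloor\theta_i\rfloor\bmod4$ maps the vertices onto $\mathbb Z/4\mathbb Z$ and sends neighbors to equal or consecutive residues. Conversely, such a map is a layout of length $4$. These maps are the vertex-surjective homomorphisms to the reflexive $4$-cycle. Martin and Paulusma~\cite{Martin} proved that deciding their existence is NP-complete for graphs of diameter two.
\end{proof}

\section{Conclusion}\label{sec:concl}

We determined how fast small disturbances can move the agreed value under the sampled node-wise protocol with equal gains. For regular runs and $h^{kp}\ll L\ll1$, the worst-case speed tends to $\kappa\zeta(1-2/\tau^*)$. It is proportional to the signum amplitude, which is the term introduced to reject disturbances, and faster sampling lowers the disturbance amplitude needed to reach it. Under the edge-wise protocol with equal gains, the drift speed is at most $L$.

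The disturbances that attain the bound depend on the initial state and vary at the sampling rate. We make no claim that slowly varying or random disturbances attain it. Unequal gains, asynchronous sampling, and the exact bound for runs that hit the discontinuity infinitely often are not treated.

\appendix
\section{Some useful lemmas}

\begin{lemma}\label{lem:practical}
There are $h_0$ and $R$ such that, for $h\le h_0$ and $L\le b/2$, every run satisfies~\eqref{eq:practical}.
\end{lemma}
\begin{proof}
\emph{Near consensus.} For the current graph let $\nu(x)=\sqrt{x^TQx}$. Choose $\Lambda\ge1$ with $S/\Lambda\le\nu\le\Lambda S$ for all graphs in $\mathcal F$. We have
\[
e^T(u+d)\ge\tfrac b2\|e\|_1\ge\tfrac b2\sqrt{\lambda_2}\,\nu .
\]
While $S\le1$ the inputs are bounded, so one step changes $\nu^2$ by at most $-bh\sqrt{\lambda_2}\,\nu+Ch^2$. Consequently
\begin{equation}\label{eq:local}
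\nu(x[m+1])\le\max\{\nu(x[m])-\gamma h,\ C_3h\}.
\end{equation}
Fix $\eta>0$ with $\Lambda^4\eta\le1$ and $\Lambda^3\eta\le\gamma T_d/2$. Let $h\le T_d/2$ and $C_3h\le\eta$. Call the samples between consecutive switching instants a block. Each block has at least $T_d/(2h)$ samples.

Suppose that $S\le\eta$ at some sample. By~\eqref{eq:local}, the next block starts with $S\le\Lambda^2\eta$. Any block that starts in this way keeps $S\le\Lambda^4\eta\le1$ and ends with $\nu\le C_3h$. All later blocks therefore start with $S\le\Lambda C_3h\le\Lambda^2\eta$ and keep $S\le\Lambda^3C_3h$. If the switching stops, \eqref{eq:local} gives $\nu\le C_3h$ eventually. So $R=\Lambda^3C_3$ works, provided that every run reaches $S\le\eta$.

\emph{Far from consensus.} Suppose that this fails along a sequence of runs with $h\to0$. Translate them so that $\bar x(0)=0$. Stop each run at time $S_0/b$, or earlier if $S$ reaches $S_0+1$. The stopped runs are uniformly Lipschitz and have a bounded number of switchings. Along a subsequence, the stopping times converge to some $t_*$, the order of the graphs is fixed, the switching instants converge, and the stopped runs converge uniformly to a Lipschitz function $x$. This limit satisfies $S(x(t))\ge\eta$ on $[0,t_*]$.

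Let $t<t_*$ differ from the limiting switching instants, and let $x$, $\max_ix_i$ and $\min_ix_i$ be differentiable at $t$. All maximal agents then have the same derivative as the maximum. By connectedness, one of them has $e_i(t)<0$. For small $h$ its input is at most $-b$ near $t$, so $\dot x_i(t)\le-b/2$. In the same way the minimum increases at a rate of at least $b/2$. Hence $\eta\le S(x(t_*))\le S_0-bt_*$. This excludes both $t_*=S_0/b$ and $S(x(t_*))=S_0+1$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:regular}
Fix $h$, $\sigma$ and $d$. For almost every $x_0\in\mathbb R^n$, the solution of~\eqref{eq:sampled} has $e_i[m]\ne0$ for all $i$ and $m$.
\end{lemma}
\begin{proof}
The hyperplanes $(Qx)_i=0$ divide $\mathbb R^n$ into open convex cones, and the one-step map is real analytic on each cone. Its Jacobian determinant is $\det(I-hQ^{1/2}GQ^{1/2})$, where $G=\operatorname{diag}(\psi'(e_i))$. By~\eqref{eq:slope} and $kq>1$, far along a ray in the cone every eigenvalue of $hQ^{1/2}GQ^{1/2}$ is zero or greater than one. So the determinant does not vanish identically. The map is thus a local diffeomorphism outside a closed null set, and preimages of null sets are null. By induction on $m$, the initial states with some $e_i[m]=0$ form a null set.
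\end{proof}

\begin{thebibliography}{99}

\bibitem{Olfati} R. Olfati-Saber, J. A. Fax, R. M. Murray, Consensus and cooperation in networked multi-agent systems, Proc. IEEE 95 (2007) 215--233.

\bibitem{Cortes} J. Cort\'es, Finite-time convergent gradient flows with applications to network consensus, Automatica 42 (2006) 1993--2000.

\bibitem{Parsegov} S. E. Parsegov, A. E. Polyakov, P. S. Shcherbakov, Fixed-time consensus algorithm for multi-agent systems with integrator dynamics, IFAC Workshop NecSys, 2013.

\bibitem{Gomez} D. G\'omez-Guti\'errez, C. R. V\'azquez, S. \v{C}elikovsk\'y, J. D. S\'anchez-Torres, J. Ruiz-Le\'on, On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs, Int. J. Control, doi:10.1080/00207179.2018.1543896.

\bibitem{Source} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, M. Defoort, J. D. S\'anchez-Torres, A. J. Mu\~noz-V\'azquez, A class of robust consensus algorithms with predefined-time convergence under switching topologies, Int. J. Robust Nonlinear Control (2019), doi:10.1002/rnc.4715, arXiv:1812.07545.

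\bibitem{Aldana} R. Aldana-L\'opez, D. G\'omez-Guti\'errez, E. Jim\'enez-Rodr\'iguez, J. D. S\'anchez-Torres, A. G. Loukianov, On predefined-time consensus protocols for dynamic networks, arXiv:1910.08450 (2019).

\bibitem{Wei} J. Wei, A. R. F. Everts, M. K. Camlibel, A. J. van der Schaft, Consensus problems with arbitrary sign-preserving nonlinearities, arXiv:1508.02080 (2015).

\bibitem{Xu} Y. Xu, E. Morella Violeta, H. Garcia de Marina, Shifted interaction functions: a unified framework for imperfect actuation and sensing in consensus networks, arXiv:2611.10582 (2026).

\bibitem{Galias} Z. Galias, X. Yu, Euler's discretization of single input sliding-mode control systems, IEEE Trans. Automat. Control 52 (2007) 1726--1730.

\bibitem{Doost} M. Doostmohammadian, S. Pequito, Low-bit distributed constrained optimization with application to optimal scheduling and allocation, arXiv:2610.24431 (2026).

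\bibitem{Bitar} J. Bitar, E. Goles, Parallel chip firing games on graphs, Theoret. Comput. Sci. 92 (1992) 291--300.

\bibitem{Ji} D. Ji, M. Li, D. Wang, Non-stabilizing parallel chip-firing games, arXiv:2408.10508 (2024).

\bibitem{WangLannan} D. Wang, N. Lannan, All parallel chip-firing games with $2|E|-|V|<|\sigma|<2|E|$ have period 2, arXiv:2608.04153 (2026).

\bibitem{Goddyn} L. A. Goddyn, M. Tarsi, C.-Q. Zhang, On $(k,d)$-colorings and fractional nowhere-zero flows, J. Graph Theory 28 (1998) 155--161.

\bibitem{Barbosa} V. C. Barbosa, E. Gafni, Concurrency in heavily loaded neighborhood-constrained systems, ACM Trans. Program. Lang. Syst. 11 (1989) 562--584.

\bibitem{Jiang} T.-Y. Jiang, Z. Scully, Y. X. Zhang, Motors and impossible firing patterns in the parallel chip-firing game, SIAM J. Discrete Math. 29 (2015) 615--630.

\bibitem{Goles} E. Goles-Chacc, F. Fogelman-Souli\'e, D. Pellegrin, Decreasing energy functions as a tool for studying threshold networks, Discrete Appl. Math. 12 (1985) 261--277.

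\bibitem{Marcus} C. M. Marcus, R. M. Westervelt, Dynamics of iterated-map neural networks, Phys. Rev. A 40 (1989) 501--504.

\bibitem{Martin} B. Martin, D. Paulusma, The computational complexity of disconnected cut and $2K_2$-partition, J. Combin. Theory Ser. B 111 (2015) 17--37, arXiv:1104.4779.

\end{thebibliography}
\end{document}
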